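# A SHORT PROOF OF SUFFICIENT DESCENT FOR THE GENERALIZED GREEDY HYPERGRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized greedy method for bilevel optimization replaces the hypergradient by a discounted sum of one-step gradients. Its main guarantee is that this sum is a sufficient descent direction for long horizons, under assumptions that include an identity inner Hessian. The original argument uses two lemmas and a perturbation analysis of a double sum. In this note, we give a short self-contained proof that needs none of these. The identity Hessian forces all inner steps to have the same Jacobian with respect to the hyperparameters. The theorem then follows from a one-line upper bound on the error and a one-line lower bound on the true hypergradient. The proof gives every descent constant below 1 and an explicit condition on the horizon.

## 1 INTRODUCTION

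Gradient-based hyperparameter optimization differentiates a validation loss through a training run. Doing so exactly is expensive (Franceschi et al., 2017), so approximations are used, and one needs to know that they still decrease the loss. The paper *Generalized Greedy Gradient-Based Hyperparameter Optimization*, cited below as GGHO, introduces an approximation $\hat{\mathbf d}_T$ of the hypergradient $\mathbf d_T$ at horizon $T$. Its main result, Theorem 4.6, states that $\mathbf d_T\hat{\mathbf d}_T^\top\ge c\|\mathbf d_T\|^2$ for a universal $c>0$ and a sufficiently large $T$.

Much of the original proof controls how the Jacobian of an inner step changes along the trajectory. Our starting point is that, under the hypotheses of the theorem, it does not change. This note makes three contributions:

1. We prove the theorem with no additional hypothesis and no imported lemma.
2. We show that any $c<1$ works at all sufficiently long horizons, and that $c=1$ does not.
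3. We avoid an invalid summation at the end of the original proof.

Section 2 credits earlier work and Section 3 fixes notation. Section 4 states the results and compares the two arguments. Section 5 gives two examples, and Section 6 discusses extensions. The whole proof is in Appendix A.1.

## 2 RELATED WORK

**Descent Guarantees**. The approximation, the assumptions and the theorem are due to GGHO, whose proof is the only earlier one that we know. It follows Shaban et al. (2019), who proved sufficient descent for truncated back-propagation. The identity-Hessian model appears in the $T1-T2$ method of Luketina et al. (2016). Lee et al. (2021) noted that a scalar Hessian turns products of Jacobians into powers of a discount factor. A constant hyperparameter Jacobian also occurs in the quadratic toy problem of Shaban et al. (2019). Here we use the fact that every problem covered by the GGHO theorem has this property.

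**Inexact Hypergradients**. It is classical that a gradient estimate with relative error below 1 gives descent (Polyak, 1987; Carter, 1991). Errors of order $Tq^T$, where $q$ is a contraction factor, are also familiar. Grazzi et al. (2020) obtain one for unrolled differentiation, and a similar term appears in the analysis of data mixing by Das et al. (2026). Their bounds concern other estimators, and we do not invoke them.

## 3 BACKGROUND

Parameters $\mathbf w\in\mathbb R^P$ and hyperparameters $\boldsymbol\alpha\in\mathbb R^H$ are columns, and gradients are rows. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. From a fixed $\mathbf w_0$, a smooth map $\boldsymbol\Phi$ generates the iterates $\mathbf w_t=\boldsymbol\Phi(\mathbf w_{t-1},\boldsymbol\alpha)$. Put

$$
\mathbf A_t=\frac{\partial\boldsymbol\Phi}{\partial\mathbf w}(\mathbf w_{t-1},\boldsymbol\alpha),\qquad
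\mathbf B_t=\frac{\partial\boldsymbol\Phi}{\partial\boldsymbol\alpha}(\mathbf w_{t-1},\boldsymbol\alpha),\qquad
\mathbf g_t=\nabla_{\mathbf w}\mathcal L_{\rm val}(\mathbf w_t,\boldsymbol\alpha).
$$

By the chain rule, the total derivative of $\mathcal L_{\rm val}(\mathbf w_T,\boldsymbol\alpha)$ in $\boldsymbol\alpha$ is

$$
\mathbf d_T=\nabla_{\boldsymbol\alpha}\mathcal L_{\rm val}(\mathbf w_T,\boldsymbol\alpha)+\sum_{t=1}^T\mathbf g_T\mathbf A_T\cdots\mathbf A_{t+1}\mathbf B_t. \tag{1}
$$

## 4 THE METHOD

### 4.1 HYPERGRADIENT APPROXIMATION

For a discount factor $\gamma$, the approximation of GGHO is

$$
\hat{\mathbf d}_T=\nabla_{\boldsymbol\alpha}\mathcal L_{\rm val}(\mathbf w_T,\boldsymbol\alpha)+\sum_{t=1}^T\gamma^{T-t}\mathbf g_t\mathbf B_t. \tag{2}
$$

### 4.2 REDUCTION TO A SINGLE JACOBIAN

With an identity Hessian, a gradient step is the sum of a function of $\mathbf w$ and a function of $\boldsymbol\alpha$. This determines the trajectory and both Jacobians.

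**Proposition 4.1.** *Let $\boldsymbol\Phi(\mathbf w,\boldsymbol\alpha)=\mathbf w-\eta\nabla_{\mathbf w}\mathcal L_{\rm train}(\mathbf w,\boldsymbol\alpha)^\top$, where $\nabla^2_{\mathbf w}\mathcal L_{\rm train}\equiv\mathbf I$ and $\gamma=1-\eta\in(0,1)$. Then $\mathcal L_{\rm train}(\cdot,\boldsymbol\alpha)$ has a unique minimizer $\mathbf w_\infty$, and for all $t\ge1$,*

$$
\mathbf A_t=\gamma\mathbf I,\qquad \mathbf B_t=\mathbf B_1,\qquad \mathbf w_t-\mathbf w_\infty=\gamma^t(\mathbf w_0-\mathbf w_\infty). \tag{3}
$$

### 4.3 DESCENT DIRECTION ANALYSIS

We restate the hypotheses of GGHO with their original numbering. Conditions on the trajectory and the minimizers refer to the value of $\boldsymbol\alpha$ under consideration.

**Assumption 4.2.** *There are constants $L,\mu>0$ and $C_B,B,D,\eta\ge0$ with these properties:*

1. *Each function $\mathcal L_{\rm val}(\cdot,\boldsymbol\alpha)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.*
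2. *The Jacobian $\partial\boldsymbol\Phi/\partial\boldsymbol\alpha$ is $C_B$-Lipschitz in $\mathbf w$.*
3. *Its operator norm is everywhere at most $B$.*
4. *The iterates stay in a convex set of diameter $D$.*
5. *The map $\boldsymbol\Phi$ is a gradient step of size $\eta$ on $\mathcal L_{\rm train}$.*

**Assumption 4.3.** *There are constants $\kappa,\delta>0$ with these properties:*

1. *$\nabla^2_{\mathbf w}\mathcal L_{\rm train}\equiv\mathbf I$.*
2. *$\nabla_{\boldsymbol\alpha}\mathcal L_{\rm val}\equiv\mathbf 0$.*
3. *$\mathbf B_t\mathbf B_t^\top\succeq\kappa\mathbf I$.*
4. *The minimizer $\mathbf w_2^*$ of $\mathcal L_{\rm val}(\cdot,\boldsymbol\alpha)$ is a stationary point, and $\|\mathbf w_\infty-\mathbf w_2^*\|\ge2De^{-\mu\eta T}+\delta$.*

**Theorem 4.4.** *Let Assumptions 4.2 and 4.3 hold with $\gamma=1-\eta\in(0,1)$, and fix any $c\in(0,1)$. Then*

$$
\mathbf d_T\hat{\mathbf d}_T^\top\ge c\|\mathbf d_T\|^2
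$$

*for every sufficiently large $T$. It is enough that*

$$
BLD\,T\gamma^T\le(1-c)\sqrt\kappa\,\mu\,(\delta-D\gamma^T). \tag{4}
$$

Taking $c=1/2$ gives Theorem 4.6 of GGHO with an absolute constant. Condition (4) involves only $c$ and the constants in the assumptions, so one horizon serves all $\boldsymbol\alpha$ that share those constants. The proof does not use Assumption 4.2(2) or the exponential term in Assumption 4.3(4).

Table 1 shows which parts of the original argument have disappeared.

Table 1: Ingredients of the two proofs.

| | GGHO | This note |
|---|---|---|
| Quantity expanded | Inner product, $T^2$ terms | Difference, $T$ terms |
| Variation of $\mathbf B_t$ | Chain of Lipschitz estimates | Zero |
| Inner convergence | Lemma from Shaban et al. (2019) | Identity (3) |
| Lower bound on $\lVert\mathbf g_T\rVert$ | Lemma using the Polyak–Łojasiewicz inequality | One line |
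| Summation | Double sums of exponentials | $T$ equal bounds |

The original proof also needs a correction. Its last display drops the weights $\gamma^{2T-j-t}$ and reaches a lower bound on $\mathbf d_T\hat{\mathbf d}_T^\top$ with leading term $\kappa T^2\|\mathbf g_T\|^2$. In the first example of Section 5, that bound tends to infinity while the inner product tends to 1. The intended conclusion, a lower bound by a positive multiple of $\|\mathbf g_T\|^2$, remains true: Theorem 4.4 and (7) below give $\mathbf d_T\hat{\mathbf d}_T^\top\ge c\kappa\|\mathbf g_T\|^2$.

## 5 TOY PROBLEMS

Two exact computations mark the limits of the theorem. Neither is needed for its proof. In both, $\gamma=1-\eta\in(0,1)$.

**The range of $c$ is optimal.** Take $P=H=1$, $\mathcal L_{\rm train}=\frac12(w-\alpha)^2$ and $\mathcal L_{\rm val}=\frac12(w-1)^2$, with $\alpha=0$ and $w_0=1$. The assumptions hold for large $T$ with $\delta=1/2$. Here $g_t=\gamma^t-1$ and $\mathbf B_t=\eta$, so

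$$
d_T=-(1-\gamma^T)^2,\qquad \hat d_T=\eta T\gamma^T-(1-\gamma^T),\qquad \frac{d_T\hat d_T}{d_T^2}=1-(1+o(1))\,\eta T\gamma^T.
$$

Thus $c=1$ fails at all long horizons, and the order $T\gamma^T$ in (4) is attained.

**The identity Hessian cannot be weakened to strong convexity.** Take $P=H=2$, $\boldsymbol\alpha=\mathbf w_0=\mathbf 0$, $\mathcal L_{\rm val}=\frac12\|\mathbf w+(1,1)^\top\|^2$ and

$$
\mathcal L_{\rm train}=\tfrac12\mathbf w^\top\mathbf G\mathbf w-\mathbf w^\top\mathbf C\boldsymbol\alpha,\qquad
\mathbf G=\begin{pmatrix}1&0\\0&1/2\end{pmatrix},\qquad
\mathbf C=\begin{pmatrix}3&-1\\-2&1\end{pmatrix}.
$$

Then $\mathbf w_t=\mathbf 0$, $\mathbf g_t=(1,1)$, $\mathbf A_t=\mathbf I-\eta\mathbf G$ and $\mathbf B_t=\eta\mathbf C$. Every assumption except 4.3(1) holds for large $T$. However, $\mathbf d_T\to(1,1)\mathbf G^{-1}\mathbf C=(-1,1)$ and $\hat{\mathbf d}_T\to(1,1)\mathbf C=(1,0)$, so the inner product tends to $-1$.

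## 6 FUTURE WORK AND EXTENSIONS

**Nonconvex Validation Losses.** For a single $\boldsymbol\alpha$, a limit can replace the estimates if no explicit horizon is required. Keep the hypotheses of Proposition 4.1 and Assumption 4.3(2), and let the validation gradient be merely continuous. By (3), $\mathbf g_t\to\mathbf g_\infty:=\nabla_{\mathbf w}\mathcal L_{\rm val}(\mathbf w_\infty,\boldsymbol\alpha)$. By dominated convergence, both

$$
\mathbf d_T=\sum_{k=0}^{T-1}\gamma^k\mathbf g_T\mathbf B_1\qquad\text{and}\qquad\hat{\mathbf d}_T=\sum_{k=0}^{T-1}\gamma^k\mathbf g_{T-k}\mathbf B_1
$$

tend to $\mathbf g_\infty\mathbf B_1/\eta$. Whenever this vector is nonzero, $\mathbf d_T\hat{\mathbf d}_T^\top/\|\mathbf d_T\|^2\to1$.

**Other Inner Hessians.** The second example shows that a guarantee for general Hessians needs a further condition relating the Hessian to $\mathbf B_t$. It would be useful to find one that can be checked during training.

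## 7 CONCLUSION

Under the hypotheses of GGHO, all inner steps share one hyperparameter Jacobian. The greedy approximation is therefore within $O(T\gamma^T)$ of the true hypergradient, whose norm is bounded away from zero for large $T$. Sufficient descent follows with any constant below 1.

## REFERENCES

R. G. Carter. On the global convergence of trust region algorithms using inexact gradient information. *SIAM Journal on Numerical Analysis*, 1991.

R. Das, N. Patel, M. Razaviyayn, and V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

L. Franceschi, M. Donini, P. Frasconi, and M. Pontil. Forward and reverse gradient-based hyperparameter optimization. *ICML*, 2017.

GGHO. *Generalized Greedy Gradient-Based Hyperparameter Optimization*. Manuscript, authors not listed.

R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo. On the iteration complexity of hypergradient computation. *ICML*, 2020.

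H. B. Lee, H. Lee, J. Shin, E. Yang, T. Hospedales, and S. J. Hwang. Online hyperparameter meta-learning with hypergradient distillation. arXiv:2110.02508, 2021.

J. Luketina, M. Berglund, K. Greff, and T. Raiko. Scalable gradient-based tuning of continuous regularization hyperparameters. *ICML*, 2016.

B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

A. Shaban, C.-A. Cheng, N. Hatch, and B. Boots. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

## A APPENDIX

### A.1 PROOFS OF THE STATEMENTS IN SECTION 4

*Proof of Proposition 4.1.* A function with identity Hessian is a quadratic with a unique minimizer, and its gradient is $(\mathbf w-\mathbf w_\infty(\boldsymbol\alpha))^\top$. Hence

$$
\boldsymbol\Phi(\mathbf w,\boldsymbol\alpha)=\gamma\mathbf w+\eta\,\mathbf w_\infty(\boldsymbol\alpha).
$$

The derivative in $\mathbf w$ is $\gamma\mathbf I$, and the derivative in $\boldsymbol\alpha$ does not depend on $\mathbf w$. Subtracting $\mathbf w_\infty$ gives $\mathbf w_t-\mathbf w_\infty=\gamma(\mathbf w_{t-1}-\mathbf w_\infty)$. $\square$

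*Proof of Theorem 4.4.* By (3) and Assumption 4.3(2), formulas (1) and (2) become

$$
\mathbf d_T=\sum_{t=1}^T\gamma^{T-t}\mathbf g_T\mathbf B_1,\qquad
\hat{\mathbf d}_T=\sum_{t=1}^T\gamma^{T-t}\mathbf g_t\mathbf B_1. \tag{5}
$$

Also $\|\mathbf w_0-\mathbf w_\infty\|=\lim_t\|\mathbf w_0-\mathbf w_t\|\le D$. So (3) gives $\|\mathbf w_T-\mathbf w_\infty\|\le D\gamma^T$ and, for $t\le T$, $\|\mathbf w_t-\mathbf w_T\|\le D(\gamma^t-\gamma^T)\le D\gamma^t$.

Subtract the two sums in (5), and use $\|\mathbf B_1\|\le B$ and $\|\mathbf g_t-\mathbf g_T\|\le L\|\mathbf w_t-\mathbf w_T\|$:

$$
\|\hat{\mathbf d}_T-\mathbf d_T\|\le\sum_{t=1}^T\gamma^{T-t}\,BLD\gamma^t=BLD\,T\gamma^T. \tag{6}
$$

The weights in (5) sum to at least 1, so

$$
\|\mathbf d_T\|\ge\|\mathbf g_T\mathbf B_1\|
\overset{4.3(3)}{\ge}\sqrt\kappa\,\|\mathbf g_T\|
\overset{4.2(1)}{\ge}\sqrt\kappa\,\mu\|\mathbf w_T-\mathbf w_2^*\|
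\overset{4.3(4)}{\ge}\sqrt\kappa\,\mu(\delta-D\gamma^T). \tag{7}
$$

The third step uses strong convexity in the form $\mathbf g_T(\mathbf w_T-\mathbf w_2^*)\ge\mu\|\mathbf w_T-\mathbf w_2^*\|^2$, valid because $\mathbf w_2^*$ is stationary. The fourth is the triangle inequality through $\mathbf w_\infty$.

Since $T\gamma^T\to0$, condition (4) holds for all large $T$. Under it, (6) and (7) give $\|\hat{\mathbf d}_T-\mathbf d_T\|\le(1-c)\|\mathbf d_T\|$. By the Cauchy–Schwarz inequality,

$$
\mathbf d_T\hat{\mathbf d}_T^\top\ge\|\mathbf d_T\|^2-\|\mathbf d_T\|\,\|\hat{\mathbf d}_T-\mathbf d_T\|\ge c\|\mathbf d_T\|^2. \qquad\square
$$
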